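# A Tight Doubly Logarithmic Gap for Reaching Most Terminals in Nearly Quasi-Bipartite Instances of Directed Steiner Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Directed Steiner Tree (**DST**), we buy edges of a directed graph so that a root can reach $k$ terminals. Friggstad and Sun [2024] proved that the cut-based linear program (LP) has integrality gap $O(\log k)$ when no Steiner node has both a Steiner in-neighbour and a Steiner out-neighbour. Set Cover shows this is tight, but in those examples only the last few terminals are expensive.

We determine how far the bound improves on this class when the integer solution, but not the LP, may leave out an $\epsilon$-fraction of the terminals. For $0<\epsilon\le 1/2$, the worst-case gap is
$$\Theta(\min\{\log k,\ \log\log k+\log(1/\epsilon)\}).$$
So a constant multiple of the LP value may reach only a vanishing fraction of the terminals, even in acyclic quasi-bipartite graphs. On the other hand, a randomized polynomial-time algorithm reaches 99% of them while losing only $O(\log\log k)$.

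When walks of Steiner nodes have at most $d$ nodes, for fixed $d$, a path-based LP has gap $\Theta(d\log\log k)$ for reaching half of the terminals. Finally, the LP must serve every terminal: if it may ignore a $k^{-1/3}$-fraction, the gap is polynomial already in quasi-bipartite graphs.

**Keywords and phrases** Directed Steiner Tree, Integrality Gap, Outliers, Randomized Rounding

## 1 Introduction

An instance of **DST** consists of an $n$-node directed graph $G=(V,E)$ with costs $c\ge0$, a root $r$, and a set $X\subseteq V-\{r\}$ of $k$ terminals. The remaining nodes are **Steiner nodes**. An edge set **reaches** a terminal if it contains a path from $r$ to that terminal. We write $OPT$ for the least cost of reaching all of $X$.

For every fixed $\delta>0$ there is a polynomial-time $O(k^\delta)$-approximation [4]. Recent work rules out polylogarithmic ratios in polynomial time under exponential-time assumptions on SAT; see [2] and the concurrent papers cited there. Restricted instances are therefore of particular interest.

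The **Steiner depth** of an instance is the largest number of nodes on a walk that visits only Steiner nodes. Quasi-bipartite instances have depth at most 1. The instances of Friggstad and Sun [8] are exactly those of depth at most 2.

### 1.1 Relaxations and Earlier Work

Let $\delta^{in}(S)$ be the set of edges entering $S$, and let $c(x)=\sum_e c_ex_e$. We denote the value of the following relaxation by $OPT_{LP}$.

$$\begin{array}{lrll}\textbf{minimize}:& c(x)\\ \textbf{subject to}:& x(\delta^{in}(S))\ge1&\forall\,S\subseteq V-\{r\}\text{ meeting }X\\ &x(\delta^{in}(v))\le1&\forall\,v\in V\\ &x\ge0\end{array}\qquad(\textbf{DST-LP})$$

**Small Steiner Depth**

The integrality gap is $\Theta(\log k)$ at depth 1 [7] and at depth 2 [8]. At depth 3 it can be $\Omega(\sqrt k)$ [19] and $n^{\Omega(1)}$ [16]. Hibi and Fujito [13] obtain an $O(\log k)$-approximation at every constant depth without using this LP.

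**Path-Based Relaxations**

From each non-Steiner node, unfold the paths that continue through Steiner nodes into a tree. Every copy of a Steiner node keeps its edges to terminals, and all costs are inherited. At depth $d$ the resulting instance has size $n^{O(d)}$, and each of its Steiner nodes has one entering edge.

Let $OPT_P$ be the value of (**DST-LP**) on the unfolded instance. Out-trees of $G$ lift to it, so $OPT_P\le OPT$, and its solutions project back to $G$. This is the relaxation idea of [15, 17], restarted at every terminal.

**Partial Solutions**

In [8, Section 2.2], the authors consider the hope that cost $O(OPT_{LP})$ suffices to reach a constant fraction of the terminals. They set it aside and count source components instead. To our knowledge, $O(\log k)\cdot OPT_{LP}$ is the best published bound for reaching even half of the terminals, including at depth 1.

The closest lower bound is for undirected graphs with node costs. Kortsarz and Nutov [14] proved $\Omega(\log\log n)$-hardness for collecting maximum profit with a tree of bounded cost. Logarithmic guarantees for that problem appear in [1].

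### 1.2 Our Results

We first show that the hope above is false.

▶ **Theorem 1.**
*(a) There is an infinite family of acyclic quasi-bipartite instances in which every edge set of cost at most $B\cdot OPT_{LP}$ reaches at most a $(1+o(1))\frac{B+O(1)}{\ln\ln k}$-fraction of the terminals.*

*(b) Fix $p,\delta\in(0,1)$. Unless $\mathbf{NP}\subseteq\mathbf{DTIME}(n^{\mathrm{polylog}\,n})$, no deterministic polynomial-time algorithm reaches a $p$-fraction of the terminals of every large quasi-bipartite instance at cost at most $(1-\delta)\,p\ln\ln k\cdot OPT$.*

Our main result is that this is the true order of the gap on the whole class of [8]. Let $\mathrm{gap}(k,\epsilon)$ be the supremum, over instances of depth at most 2 with at most $k$ terminals, of the least cost of reaching a $(1-\epsilon)$-fraction of the terminals divided by $OPT_{LP}$.

▶ **Theorem 2.** *For $k\ge4$ and $0<\epsilon\le1/2$,*
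$$\mathrm{gap}(k,\epsilon)=\Theta(\min\{\log k,\ \log\log k+\log(1/\epsilon)\}).$$
*The upper bound is attained in expected polynomial time, relative to any $x\ge0$ satisfying the cut constraints.*

Taking $\epsilon<1/k$ recovers the theorem of [8], without the indegree constraints. Theorem 1(a) is also tight for smaller budgets.

▶ **Corollary 3.** *At depth at most 2, for every $B\ge3$, some edge set of cost at most $B\cdot OPT_{LP}$ reaches an $\Omega(\min\{1,B/\log\log k\})$-fraction of the terminals.*

At larger depth we obtain a tight bound for the path-based relaxation. Its hidden constants do not depend on $d$.

▶ **Theorem 4.** *At depth at most $d$, one can reach a $(1-\epsilon)$-fraction of the terminals at cost $O(d(\log\log k+\log(1/\epsilon)))\cdot OPT_P$, in expected time polynomial in $n^d$ and the input size. For every fixed $d\ge1$, there is an infinite family of depth-$d$ instances in which reaching half of the terminals costs $\Omega(d\log\log k)\cdot OPT_P$.*

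Neither hypothesis of Theorem 2 can be dropped, as an adaptation of the example in [16] shows.

▶ **Proposition 5.** *Reaching half of the terminals can cost $n^{\Omega(1)}\cdot c(x)$ in each of the following situations.*

*(a) The depth is 3 and $x$ is feasible for* (**DST-LP**).

*(b) The instance is quasi-bipartite and $x$ supports a unit flow from $r$ to all but at most a $k^{-1/3}$-fraction of the terminals.*

The doubly logarithmic lower bounds stack copies of a covering problem so that small losses accumulate. They are in the spirit of [14], and we claim no novelty for stacking itself. Most of the new ideas go into showing that no worse example exists.

Proposition 5(b) shows the difficulty: a rounding algorithm must use the flow to terminals that it eventually abandons. We choose the nodes to be reached by sampling at $O(\log k)$ distance scales, and then connect them with one minimum arborescence. Joining the scales naively would cost a logarithmic factor. We avoid this by analyzing the dual solution of Edmonds' algorithm, using the fact that its value on a set is determined locally.

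## 2 Preliminaries

### 2.1 Passing to Hypergraphs

A **hypergraph instance** has a root $r$, a set $N\supseteq X$ of other nodes, and a collection of hyperedges. A hyperedge $e$ has a cost $c_e\ge0$, one tail in $N\cup\{r\}$, and a set of heads in $N$. It provides an **arc** of length $c_e$ from its tail to each head, and buying $e$ buys all of these arcs. It **enters** $S\subseteq N$ if $S$ contains a head but not the tail.

We require every $v\in N$ to have an **owner** $o(v)\in X$. A terminal owns itself. Any other node $v$ is a head of a zero-cost hyperedge with tail $o(v)$.

A **fractional cover** is a vector $x\ge0$ on the hyperedges with $x(\delta^{in}(S))\ge1$ for every nonempty $S\subseteq N$, as in the directed-component relaxation of [3]. The next lemma is proved in Appendix A.

▶ **Lemma 6.** *Let $x\ge0$ satisfy the cut constraints of a* **DST** *instance. Suppose either (a) the depth is at most 2, or (b) the depth is at most $d$ and every Steiner node has one entering edge.*

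*In expected polynomial time we can construct a hypergraph instance with the same terminals and a fractional cover of cost at most $12c(x)$ in case (a), or $4(d+1)c(x)$ in case (b). Every set of hyperedges maps to an edge set of no greater cost that reaches at least the same terminals.*

Section 4 proves the following.

▶ **Theorem 7.** *Suppose we are given a hypergraph instance with at most $k$ terminals, where $k\ge4$, a fractional cover $x$, and $0<\epsilon\le1/2$. A randomized polynomial-time algorithm buys hyperedges of expected cost $O(\log\log k+\log(1/\epsilon))\cdot c(x)$ and reaches each terminal with probability at least $1-\epsilon$.*

The upper bounds in Theorems 2 and 4 follow. We may assume $\epsilon\ge1/(2k)$. Apply Lemma 6 and then Theorem 7 with $\epsilon/4$. By Markov's inequality, with probability at least $1/4$ the cost is at most twice its bound and at most an $\epsilon$-fraction is missed. Repeat until this happens.

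### 2.2 The Arborescence Dual

Consider a digraph with arc lengths $\ell\ge0$ in which $r$ reaches every node. The primal-dual algorithm for minimum arborescences maintains values $y_S\ge0$, initially zero, for sets $S$ avoiding $r$. For every arc, the sum of $y_S$ over the sets it enters is at most its length. The arc is **tight** when equality holds.

A set avoiding $r$ is **eligible** if it is strongly connected by tight arcs and no tight arc enters it. A step picks an eligible set $S$ and raises $y_S$ until an entering arc is tight.

The following facts are classical [6, 9] and hold for any order of steps. The process terminates. The raised sets form a laminar family, and each is raised once, after its raised subsets. At the end, $\sum_Sy_S$ equals the minimum length of a spanning arborescence rooted at $r$.

▶ **Lemma 8.** *The final vector $y$ does not depend on the order of the steps. Moreover, suppose $y_S>0$, and let $y'$ be the vector obtained from lengths $\ell'\ge\ell$ that agree with $\ell$ on arcs with tail in $S$. Then $y'_S\ge y_S$, and $y'_T=y_T$ for all $T\subsetneq S$.*

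**Proof.** The eligibility of a set and the size of its step depend only on the slacks of arcs with heads in that set. The step changes no other slack. Distinct eligible sets are disjoint, so their steps commute. A terminating process with this property has a unique outcome.

Now run the process for $\ell$ until just before $S$ is raised. Every step so far was on a proper subset of $S$ or on a set disjoint from $S$. Omit the steps of the second kind. No arc entering $S$ is tight during the remaining steps, so they are valid for $\ell'$ with the same sizes. After them, $S$ is eligible for $\ell'$ and can be raised by at least $y_S$. Completing this run proves the claim. ◀

## 3 The Lower Bounds

### 3.1 Stacking a Gadget

A **gadget** $\Gamma$ is an acyclic instance with $m\ge2$ terminals, none of which has an outgoing edge. We form $\Gamma^h$ from $h$ levels of copies of $\Gamma$. Level 1 is one copy rooted at $r$. For $i<h$, every terminal at level $i$ is the root of its own copy at level $i+1$. Costs at level $i$ are divided by $m^{i-1}$, the number of copies there. The terminals of all copies are terminals of $\Gamma^h$.

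Stacking preserves Steiner depth, and $m^h\le k\le2m^h$. Repeating an integral or fractional solution of $\Gamma$ in every copy gives a solution of $\Gamma^h$ at $h$ times the cost.

Call an edge set of $\Gamma$ **$(\beta,\eta)$-good** if it costs at most $\beta$ and misses less than an $\eta$-fraction of the terminals.

▶ **Lemma 9.** *If $F$ reaches a $p$-fraction of the terminals of $\Gamma^h$ and is not $(\beta,\eta)$-good in any copy, then $c(F)\ge\beta(hp-1/\eta)$.*

**Proof.** Let $p_i$ be the fraction of level-$i$ terminals reached, with $p_0=1$, and let $c_i$ be the cost of $F$ at level $i$. If $F$ has unscaled cost $\lambda$ in a copy, the root of that copy reaches at most a $(1-\eta+\eta\lambda/\beta)$-fraction of its terminals. A copy can only be entered through its root, so
$$p_i\le(1-\eta)p_{i-1}+\eta c_i/\beta .$$
Summing gives $c(F)\ge\beta\big(\sum_{i=1}^hp_{i-1}-1/\eta\big)$. The $p_i$ are nonincreasing and the level sizes are increasing, so $hp\le\sum_{i=1}^h p_i\le\sum_{i=1}^hp_{i-1}$. ◀

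**Proof of Theorem 1(a).** Let $q=\lceil\ln^2h\rceil$ and $\beta=\ln h-\ln\ln h$. The gadget has $q^2$ Steiner nodes, each with an edge of cost $1/q$ from the root. Every $q$-subset of these nodes is a terminal, with free edges from its members. Setting $x\equiv1/q$ is feasible and costs 1.

A budget of $\beta$ reaches at most $\beta q$ Steiner nodes. The fraction of terminals missed is then at least
$$\eta:=\Big(1-\frac{\beta}{q-1}\Big)^q=\exp(-\beta-O(1))=\Omega\Big(\frac{\ln h}{h}\Big).$$
So no edge set is $(\beta,\eta)$-good.

In $\Gamma^h$ we have $OPT_{LP}\le h$. By Lemma 9, a set of cost at most $Bh$ reaches a fraction
$$p\le \frac B\beta+\frac1{\eta h}=\frac{B+O(1)}{\beta}.$$
Finally, $\ln m$ is polylogarithmic in $h$, so $\beta=(1-o(1))\ln\ln k$. ◀

This also gives the lower bound in Theorem 2. Taking the largest $h$ that yields at most $k$ terminals shows $\mathrm{gap}(k,\epsilon)=\Omega(\log\log k)$. In an instance with fewer than $1/\epsilon$ terminals none may be missed, so the usual Set Cover examples give $\Omega(\log\min\{k,1/\epsilon\})$. The larger of these two bounds has the claimed order.

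**Proof of Theorem 1(b).** For every fixed $\delta'>0$, approximating Set Cover within $(1-\delta')\ln M$ on instances of size $M$ is NP-hard [5]. Suppose the algorithm in the statement exists. Given a large Set Cover instance, guess its optimum $s$ and put
$$h=\lceil\ln^aM\rceil,\qquad \beta=(1-\delta/2)\ln h,\qquad \eta=(\ln h)/h,$$
where $a$ is a large constant.

Let $\Gamma$ have one Steiner node per set, with an edge of cost $1/s$ from the root. Its terminals are the elements not yet covered, with free edges from the sets containing them. Then $OPT(\Gamma^h)\le h$ and $\ln\ln k\le(1+2/a)\ln h$. For large $a$ and $M$, the algorithm returns a solution of $\Gamma^h$ of cost at most
$$(1-\delta)(1+2/a)\,ph\ln h<\beta(hp-1/\eta).$$

By Lemma 9, some copy exhibits at most $\beta s$ sets that miss less than an $\eta$-fraction of the uncovered elements. Take these sets and repeat. If only one element remains, cover it directly. At most $\lceil\ln M/\ln(1/\eta)\rceil$ rounds are needed, so we use at most $(1-\delta/2+o(1))s\ln M$ sets. The running time is $M^{O(h)}$, which is quasi-polynomial. ◀

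### 3.2 Larger Steiner Depth

We stack a version of the random Group Steiner Tree instance of Halperin et al. [12], and include a direct analysis.

**Proof of the lower bound in Theorem 4.** Take a complete $D$-ary out-tree of height $d$ whose non-root nodes are Steiner nodes. Edges at depth $i$ cost $2^{-i}$.

Call a set $Z$ of tree edges *balanced* if it contains at least $D/(2+2/d)$ child edges of every internal node. Each balanced $Z$ is a terminal, with free edges from the leaves whose root paths lie in $Z$. Let $\eta=h^{-1/2}$. By Hoeffding's inequality, we can choose $D=O_d(\log h)$, with $D\ge4$, so that a uniformly random $Z$ is balanced with probability at least $1-\eta$.

Route one unit to terminal $Z$ by splitting evenly among the child edges in $Z$. This puts at most $((2+2/d)/D)^i$ on an edge at depth $i$. Use these bounds as $x$-values on the tree, and the actual flows on the free edges. The result is feasible and costs $\sum_{i=1}^d(1+1/d)^i\le3d$. Unfolding changes nothing here, so $OPT_P(\Gamma^h)\le3dh$.

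Now fix a subtree $T$ containing the root, and let $Z$ be uniformly random. For $u\in T$, let $\exp(-s_u)$ be the probability that $T\cap Z$ contains no path from $u$ to depth $d$. Nodes at depth $d$ have $s_u=\infty$. For the others, summing over the children $v$ of $u$ in $T$,
$$s_u=\sum_v\psi(s_v),\qquad\text{where }\psi(s)=-\ln\frac{1+\exp(-s)}2 .$$
We have $\psi'(s)=1/(1+\exp(s))\le8/(4+s)^2$. Integrating and applying Cauchy–Schwarz gives, for every $\lambda\in[0,1]$,
$$\psi(s)\le(2/s+1/2)^{-1}\le(1-\lambda)^2s/2+2\lambda^2 .$$

Define $w_u=1+\frac12\sum_vw_v$. We claim that $\psi(s_u)\le2w_u/(g+1)^2$ when $u$ has depth $d-g$. For $g=0$ this says $\ln2\le2$. For $g\ge1$, induction and $\lambda=1/(g+1)$ give
$$\psi(s_u)\le\frac{\sum_vw_v+2}{(g+1)^2}=\frac{2w_u}{(g+1)^2}.$$
The values $w_v$ at the children of the root sum to $2c(T)$. Hence $s_r\le4c(T)/d^2$.

Set $\beta=\frac{d^2}4\ln\frac1{2\eta}$. If $c(T)\le\beta$, then $T$ misses a random $Z$ with probability at least $2\eta$, so it misses at least an $\eta$-fraction of the balanced sets. By Lemma 9, reaching half of the terminals of $\Gamma^h$ costs $\Omega(d^2h\log h)$. For fixed $d$ we have $\ln\ln k=(1+o(1))\ln h$, which completes the proof. ◀

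### 3.3 Polynomial Gaps

**Proof of Proposition 5.** We use the graph of [16], with the parameters chosen in [10]. Take a ground set of size $100u$. Let $A$ and $T$ be copies of the family of $u$-subsets, and let $B$ and $B'$ be copies of the family of $2u$-subsets. Write $K=\binom{100u}u$, $K'=\binom{99u}u$ and $J=\binom{2u}u$.

The terminals are $T$. Edges $(r,a)$ cost 1, and the edge $(b,b')$ between two copies of the same set costs $J/K$. There are free edges $(a,b)$ for $a\subset b$ and $(b',t)$ for $t\subset b$.

Each $t$ has $K'$ edge-disjoint paths from $r$, one through $a$ and $a\cup t$ for each $a$ disjoint from $t$. All indegrees are at most $K'$, so $x\equiv1/K'$ is feasible. Since $|B|J=KK'$, its cost is $K/K'+1\le2\exp(u/98)$.

Consider an out-tree $F$ and a terminal $t$ reached through $a$ and $b$. Charge $t$ to $(r,a)$ if $|t\cap a|\ge u/4$, and to $(b,b')$ otherwise. Note that $b$ determines $a$ in $F$. By Hoeffding's inequality for sampling without replacement, these two edges receive at most $K\exp(-u/10)$ and $J\exp(-u/10)$ charges respectively. Reaching a quarter of $T$ therefore costs at least $\exp(u/10)/4$. As $n=\exp(O(u))$, this proves (a).

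For (b), make the nodes of $B$ terminals and replace each $t\in T$ by $|B|$ copies. The instance is now quasi-bipartite, and $k=|B|(K+1)\le(K+1)^3$. The vector $x$ serves every terminal outside $B$, and $B$ is a $1/(K+1)\le k^{-1/3}$-fraction of the terminals. Reaching half of the terminals still requires reaching copies of a quarter of $T$. ◀

## 4 The Rounding Algorithm

We now prove Theorem 7. If $c(x)=0$ we buy the support of $x$. Otherwise, scale so that $c(x)=1$. Put
$$L=\lceil\log_2k\rceil,\qquad\theta_j=2^{j-L},\qquad C=\lceil8\ln L+\ln(1/\epsilon)\rceil,\qquad\zeta=L\exp(-C)\le\epsilon.$$

The **class** $\mathrm{cl}(e)$ of a hyperedge is the least $j\in\{0,\dots,L\}$ with $c_e\le\theta_j$, or $L+1$ if $c_e>1$. We write $\mathrm{dist}$ for distance along arcs, and $\mathrm{dist}_F$ for distance when the hyperedges of $F$ are free.

To sample an object **at rate** $\lambda$ means to select it independently with probability $\min\{1,\lambda\}$. Objects of total rate $\lambda$ are all missed with probability at most $\exp(-\lambda)$.

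Represent each hyperedge by an edge of capacity $x_e$ followed by uncapacitated edges to its heads. Max-flow/min-cut then gives, for each $v\in N$, a random simple $r$–$v$ path $P_v$ that uses each hyperedge $e$ with probability at most $x_e$. Its expected length is at most 1, so $\mathrm{dist}(r,v)\le1$.

**Step 1 – Choosing the nodes to reach**

For each hyperedge $e$ and each level $i$ with $\max\{1,\mathrm{cl}(e)\}\le i\le L+1$, **mark** the pair $(e,i)$ at rate $Cx_e\min\{1,c_e/\theta_{i-1}\}$. Let $F_1$ contain the hyperedges $e$ for which $(e,\mathrm{cl}(e))$ is marked.

The **states** are the pairs $(t,0)$ for $t\in X$, and the pairs $(\mathrm{tail}(e),i)$ for marked $(e,i)$. A state $(v,j)$ chooses a pointer as follows.

- If $\mathrm{dist}(r,v)\le\theta_j$, it points to $r$. This always happens when $j\ge L$.
- Otherwise, its *candidates* are the pairs $(e,\max\{j+1,\mathrm{cl}(e)\})$ such that $e$ has a head $z$ with $\mathrm{dist}(z,v)\le\theta_j$. It takes a marked candidate $(e,i)$ with the least $i$, breaking ties in a fixed order, and points to $(\mathrm{tail}(e),i)$. If no candidate is marked, it *fails*.

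Let $Q_1\subseteq N$ consist of the nodes of those states whose pointers lead to $r$, together with all nodes they own. The reversed pointers and the pairs $(o(v),v)$ contain an arborescence $A_1$ on $Q_1\cup\{r\}$ rooted at $r$. Write $\|A_1\|=\sum_{(w,v)\in A_1}\mathrm{dist}_{F_1}(w,v)$.

Repeat this independently to obtain $F_2,Q_2,A_2$, and set $Q=Q_1\cup Q_2$. The arborescences $A_1$ and $A_2$ are used only in the analysis.

**Step 2 – Forming $F_3$**

Form $F_3$ by sampling, at rate $Cx_e$, each hyperedge $e$ of positive class whose tail is in $Q\cup\{r\}$. Let $F=F_1\cup F_2\cup F_3$. Then $\mathbf E[c(F)]\le3C$.

**Step 3 – Connecting $Q$**

Form a digraph on $Q\cup\{r\}$. The length $\ell(w,v)$ is the least length of a $w$–$v$ path with no internal node in $Q\cup\{r\}$, where hyperedges of $F$ are free. Omit the arc if there is no such path. Compute a minimum spanning arborescence, and buy $F$ together with the hyperedges on the corresponding paths.

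The result reaches all of $Q$. It costs at most $c(F)+\sum_Sy_S$, where $y$ is the dual vector of Section 2.2.

### 4.1 Analysis of the Chosen Nodes

▶ **Lemma 10.** *We have $\mathbf E\|A_1\|=O(CL)$, and $\Pr[v\notin Q_1]\le\zeta$ for every $v\in N$.*

**Proof.** The pointer of a level-$j$ state contributes at most $2\theta_j$ to $\|A_1\|$, because the chosen hyperedge either lies in $F_1$ or costs at most $\theta_j$. The expected number of states at level $j\ge1$ is at most $C/\theta_{j-1}$. Hence $\mathbf E\|A_1\|\le2k\theta_0+4C(L+1)=O(CL)$.

Next suppose $\mathrm{dist}(r,v)>\theta_j$, and consider the balls $\{u\in N:\mathrm{dist}(u,v)\le s\}$ for $0\le s\le\theta_j$. A hyperedge $e$ enters these balls for an interval of values $s$ of length at most $\min\{c_e,\theta_j\}$. It does so only if it belongs to a candidate of $(v,j)$. Integrating the cover constraints gives
$$\sum_{\text{candidates }(e,i)}x_e\min\{c_e,\theta_j\}\ge\theta_j.$$
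Each candidate has rate exactly $Cx_e\min\{1,c_e/\theta_j\}$, so their total rate is at least $C$.

Follow the pointers from $(t,0)$. Levels strictly increase. Since we always choose the least level, the event that we visit $(v,j)$ depends only on marks of levels at most $j$. The candidates of $(v,j)$ have higher levels, so the probability of failing at level $j$ is at most $\exp(-C)$. A union bound over $0\le j<L$ proves the claim for terminals. Other nodes are included whenever the pointers of their owners lead to $r$. ◀

We also need the LP paths to spend little length outside the chosen set, on every suffix. Given $Q'\subseteq N$, call an arc **stray** if its tail is outside $Q'\cup\{r\}$. Let $\mathrm{len}(P)$ be the original length of a path, and let $\mathrm{str}(P)$ be the original length of its stray arcs. A path is **clean** if every suffix $P'$ satisfies
$$\mathrm{str}(P')\le\theta_0+\frac{\mathrm{len}(P')-\mathrm{str}(P')}L .$$
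A terminal $t$ is **safe** for $Q'$ if $t\in Q'$ and $P_t$ is clean with probability at least $7/8$. Any other node is safe if its owner is. Enlarging $Q'$ preserves safety.

▶ **Lemma 11.** *Each node is unsafe for $Q_1$ with probability $O(L^2\zeta)$.*

**Proof.** Fix a path $P$ of length at most $16=\theta_{L+4}$. For $1\le i\le L+4$, let $P^i$ be its maximal suffix of length at most $\theta_i$. By Lemma 10, $\mathbf E[\mathrm{str}(P^i)]\le\zeta\theta_i$. So, except with probability $4L(L+4)\zeta$, we have $\mathrm{str}(P^i)\le\theta_i/(4L)$ for every $i$. In that case every suffix $P'$ of length greater than $\theta_0$ has $\mathrm{str}(P')\le\mathrm{len}(P')/(2L)$, and $P$ is clean.

Paths longer than 16 have mass at most $1/16$ in the distribution of $P_t$. By Markov's inequality, the remaining unclean paths have mass more than $1/16$ with probability at most $64L(L+4)\zeta$. Adding $\Pr[t\notin Q_1]\le\zeta$ finishes the proof. ◀

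### 4.2 The Cost of the Arborescence

It remains to prove $\mathbf E[\sum_Sy_S]=O(C)$. From now on, "stray", "clean" and "safe" refer to $Q$ unless stated otherwise.

Cutting a shortest path at the nodes of $Q$ and using dual feasibility gives
$$\sum_{S:\ v\in S,\ w\notin S}y_S\le\mathrm{dist}_F(w,v)\qquad(w\in Q\cup\{r\},\ v\in Q).\tag1$$

A **moment** is a pair $(S,\tau)$ with $0\le\tau<y_S$. We measure sets of moments by length in $\tau$, so the total measure is $\sum_Sy_S$. A moment $(S',\tau')$ is **above** $(S,\tau)$ if $S'\supsetneq S$, or if $S'=S$ and $\tau'\ge\tau$.

At a moment $(S,\tau)$, define for $v\in S$
$$\rho(v)=\tau+\sum_{T\subsetneq S:\ v\in T}y_T.$$
A hyperedge $e$ **touches** the moment if its tail lies in $(Q\cup\{r\})-S$ and, for some $v\in S$, there is a path of stray arcs from a head of $e$ to $v$ of original length at most $\rho(v)$. This path may be empty.

▷ **Claim 12.** *Suppose $e$ has tail $w$ and touches a moment. Then $e\notin F$. The moments above this one whose sets avoid $w$ have measure at most $\min\{c_e,1\}\le\theta_{\mathrm{cl}(e)}$.*

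**Proof.** Let $\mu$ be this measure, so $\mu\ge y_S-\tau>0$. Dual feasibility gives $\rho(v)+\mu\le\ell(w,v)$. The touching path shows $\ell(w,v)\le c_e+\rho(v)$, and it would show $\ell(w,v)\le\rho(v)$ if $e\in F$. Finally, (1) gives $\mu\le\mathrm{dist}(r,v)\le1$. ◁

The **rank** of $S$ is the largest class of a hyperedge of $F_3$ with tail in $S$, or 0 if there is none. Assign each moment $(S,\tau)$ to the first case below that applies.

- **Case (i):** $S$ contains no safe terminal.
- **Case (ii):** The touching hyperedges have total $x$-value less than $1/2$.
- **Case (iii):** The touching hyperedges of class greater than the rank of $S$ have total $x$-value at least $1/4$.
- **Case (iv):** The touching hyperedges of class at most the rank of $S$ have total $x$-value at least $1/4$.

Every moment falls into some case.

▶ **Lemma 13.** *The moments in Case (i) have expected measure $O(C)$.*

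**Proof.** If $y_S>0$ and $S$ contains a safe node $v$, then $o(v)\in Q$, and (1) forces $o(v)\in S$. So the sets in Case (i) contain only unsafe nodes.

Every nonempty $S\subseteq Q$ is entered by an arc of $A_1$ or $A_2$. By (1), the measure in question is at most
$$\sum_{i=1}^2\ \sum_{(w,v)\in A_i}\mathrm{dist}_{F_i}(w,v)\cdot\mathbf 1[v\text{ is unsafe for }Q_{3-i}].$$
The two runs of Step 1 are independent. By Lemmas 10 and 11, the expectation is $O(CL^3\zeta)=O(C)$. ◀

▶ **Lemma 14.** *The moments in Case (ii) have measure at most 11.*

**Proof.** Group the sets in the support of $y$ that contain a safe terminal by the value $j=\lfloor\log_2|S\cap X|\rfloor$. The maximal sets in group $j$ are disjoint, and there are at most $k/2^j$ of them. The members inside one maximal set $U$ each contain more than half of $U\cap X$, so by laminarity they form a chain. We obtain at most $2k$ chains, and each node lies in at most $L+1$ of their top sets.

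Fix a chain with top set $U$, and a safe terminal $t$ in its smallest set. Consider an $r$–$t$ path $P$ and a moment $(S,\tau)$ of the chain. Let $w$ be the last node of $P$ in $(Q\cup\{r\})-S$, and let $v\in S$ be the next node of $Q$ on $P$.

Between $w$ and $v$, the path consists of one arc followed by $R_v$, the maximal run of stray arcs ending at $v$. If $\mathrm{len}(R_v)\le\rho(v)$, the hyperedge of that first arc touches the moment. Otherwise we say $P$ is *blocked* at this moment.

At a moment in Case (ii), the random path $P_t$ uses a touching hyperedge with probability less than $1/2$. It is therefore both clean and blocked with probability at least $3/8$.

Now fix a clean path $P$. Along the moments whose sets contain $v$, the value $\rho(v)$ increases at unit rate. So $R_v$ blocks $P$ for measure at most $\mathrm{len}(R_v)$. Let $P'$ be the suffix following the arc that leaves the last node of $P$ in $(Q\cup\{r\})-U$. All blocking runs lie in $P'$ and are disjoint, so $P$ is blocked for measure at most $\mathrm{str}(P')$. The non-stray arcs of $P'$ have their tails in $U$.

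Use cleanliness and average over $P_t$. The Case (ii) measure $\mu_U$ of this chain satisfies
$$\frac38\,\mu_U\le\theta_0+\frac1L\sum_{e:\ \mathrm{tail}(e)\in U}c_ex_e.$$
Over all chains, the right-hand sides sum to at most $2k\theta_0+(L+1)/L\le4$. ◀

The next case needs care, because the sets in the support of $y$ depend on the sample $F_3$.

▶ **Lemma 15.** *The moments in Case (iii) have expected measure $O(C)$.*

**Proof.** Fix a rank $j\le L$. Condition on Step 1 and on the members of $F_3$ of class at most $j$. Let $\ell^j$ be the lengths of Step 3 when only these members and $F_1\cup F_2$ are free, and let $y^j$ be the resulting dual vector. It is determined by the conditioning. The analogue of (1) for $y^j$ gives $\sum_Sy^j_S\le\|A_1\|+\|A_2\|$.

Suppose $y_S>0$ and $S$ has rank $j$. Hyperedges of $F_3$ have tails in $Q\cup\{r\}$, so they can only supply the first arc of a path defining $\ell(w,v)$. Thus $\ell^j\ge\ell$, with equality on arcs whose tails are in $S$. By Lemma 8, every moment $(S,\tau)$ of $y$ is a moment of $y^j$ with the same values $\rho$. It therefore has the same touching hyperedges. By Claim 12, none of them lies in $F_3$.

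Now fix a moment of $y^j$ whose touching hyperedges of class greater than $j$ have $x$-value at least $1/4$. These hyperedges are sampled independently of the conditioning, so they are all missed with probability at most $\exp(-C/4)\le L^{-2}$. Integrating over the moments of $y^j$ and summing over $j$ bounds the expected measure by
$$(L+1)L^{-2}\cdot\mathbf E[\|A_1\|+\|A_2\|]=O(C).\qquad◀$$

▶ **Lemma 16.** *The moments in Case (iv) have measure at most $6+8c(F_3)$.*

**Proof.** Let $W_0=X\cap Q$. For $1\le i\le L+1$, let $W_i$ be the set of tails in $Q$ of hyperedges of $F_3$ of class at least $i$. Call $S\cap W_i$ the *$i$-trace* of a moment $(S,\tau)$.

A moment is *critical* if, for some $i$, its $i$-trace is nonempty and the moments above it with the same $i$-trace have measure at most $\theta_i$. By laminarity there are at most $2|W_i|$ nonempty $i$-traces, and the moments sharing one form a chain. A hyperedge of positive class has $\theta_{\mathrm{cl}(e)}<2c_e$, so the critical moments have measure at most
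$$\sum_{i=0}^{L+1}2|W_i|\theta_i\le2+4\sum_{e\in F_3}\theta_{\mathrm{cl}(e)}\le2+8c(F_3).$$

Fix a hyperedge $e$ with class $i$ and tail $w$. Let $M_e$ be the set of non-critical Case (iv) moments of rank at least $i$ that $e$ touches. These moments have nonempty $i$-traces. For $i=0$, this is because Case (i) does not apply.

We claim that $M_e$ is a chain. Otherwise it contains two moments with disjoint sets $S$ and $S'$. By Claim 12 and non-criticality, there are sets $T\supseteq S$ and $T'\supseteq S'$ in the support of $y$ that contain $w$ and have the same $i$-traces as $S$ and $S'$ respectively. Since $T$ and $T'$ intersect, they are nested. But their $i$-traces are nonempty and disjoint, a contradiction.

All moments of $M_e$ avoid $w$. By Claim 12, the part of $M_e$ above any one of its members has measure at most $c_e$. Hence so does $M_e$. Each non-critical Case (iv) moment lies in $M_e$ for hyperedges $e$ of total $x$-value at least $1/4$. These moments therefore have measure at most $4\sum_ex_ec_e=4$. ◀

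Lemmas 13–16 and $\mathbf E[c(F)]\le3C$ show that the expected cost is $O(C)$. By Lemma 10, each terminal is reached with probability at least $1-\zeta\ge1-\epsilon$. Theorem 7 follows.

## A Proof of Lemma 6

We may assume that $x\le1$ and that no edge enters $r$.

Both parts use $m$ random hyperedges with weights in $[0,1]$, where $m$ is polynomially bounded. To make them explicit, replace each by $M=O(m|N|/\gamma^2)$ independent samples, each carrying a $1/M$ share of its weight. By Hoeffding's inequality, the weight entering a fixed set falls more than $\gamma$ below its expectation with probability at most $\exp(-2\gamma^2M/m)$. By a union bound and Markov's inequality, with probability at least $1/4$ no set loses more than $\gamma$ and the cost is at most twice its expectation.

A cheapest fractional cover of an explicit hypergraph can be found by linear programming, with separation by maximum flow. We resample until its cost meets the stated bound.

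**Proof of (a).** We first put the graph in a convenient form. Split each Steiner node $s$ into $s^-$ and $s^+$, joined by a free edge $(s^-,s^+)$ of $x$-value 1. Edges from non-Steiner nodes now enter $s^-$, and edges to terminals leave $s^+$. An edge $(s,s')$ between Steiner nodes becomes $(s^-,s'^+)$. Since the depth is at most 2, every path from $r$ to a terminal lifts to the new graph.

Next, subdivide each edge $(s^+,t)$ by a new node owned by $t$. Both halves keep the $x$-value, and the second half carries the cost. Add a free edge of $x$-value 1 from $t$ back to the new node. No simple path from $r$ to a terminal uses such a back edge, so solutions map back to $G$. Let $N$ consist of $X$ and the subdividing nodes. The cut constraints now hold for all sets that meet $N$ and avoid $r$.

Below, $u$ ranges over nodes $s^-$, $v$ over nodes $s^+$, and $w$ over $N\cup\{r\}$. Let $H(v)\subseteq N$ be the out-neighbours of $v$. Edges within $N\cup\{r\}$ become *direct* hyperedges, with their $x$-values as weights. A *star* consists of an edge $(w,u)$ and some edges $(u,v)$. We view it as a hyperedge with tail $w$, heads $\bigcup H(v)$, and the total cost of these edges.

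For $S\subseteq N$, let $D(S)$ be the direct weight entering $S$, and put
$$a_u(S)=\sum_{w\notin S}x_{wu},\qquad b_u(S)=\sum_{v:\ H(v)\cap S\ne\emptyset}x_{uv}.$$
For nonempty $S$, add to $S$ every $v$ with $H(v)\cap S\neq\emptyset$ and every $u$ with $a_u(S)\le b_u(S)$. The cut constraint for the resulting set reads
$$D(S)+\sum_u\min\{a_u(S),b_u(S)\}\ge1.\tag2$$
We ignore nodes $u$ with $a_u(\emptyset)=0$, and use two kinds of stars.

*Random stars.* For each edge $(w,u)$, take a star of weight $x_{wu}$ that includes each $(u,v)$ independently with probability $\min\{1,x_{uv}/a_u(\emptyset)\}$. Together with the direct hyperedges, these have expected cost at most $c(x)$. If $a_u(S)\ge a_u(\emptyset)/2$, the expected weight entering $S$ through $u$ is at least
$$a_u(S)\big(1-\exp(-b_u(S)/a_u(\emptyset))\big)\ge0.3\min\{a_u(S),b_u(S)\}.\tag3$$
Otherwise we call $u$ *special* for $S$, adapting the notion from [8].

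*Two-edge stars.* Give the star $(w,u),(u,v)$ a weight $z_{wuv}\ge0$, subject to $\sum_vz_{wuv}\le x_{wu}$ and $\sum_wz_{wuv}\le x_{uv}$. Every such $z$ costs at most $c(x)$.

Let $f_z(S)$ be the total expected weight entering $S$. We show that some $z$ has $f_z(S)\ge0.3$ for all nonempty $S$.

First consider only a laminar family of sets. For a fixed $u$, the members for which $u$ is special intersect pairwise, so they form a chain. Lay out the edges $(w,u)$ as consecutive intervals of lengths $x_{wu}$, starting at 0. Order them so that, for each $S$ in the chain, the edges with $w\notin S$ fill $[0,a_u(S))$. Likewise lay out the edges $(u,v)$ so that those with $H(v)\cap S\ne\emptyset$ fill $[0,b_u(S))$.

Let $z_{wuv}$ be the length of the overlap of the two intervals. These stars send weight $\min\{a_u(S),b_u(S)\}$ into every $S$ in the chain. By (2) and (3), $f_z\ge0.3$ on the whole laminar family.

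Now let $\pi$ be any distribution on nonempty subsets of $N$. Among distributions $\pi'$ on these sets satisfying $\mathbf E_{\pi'}f_z\le\mathbf E_\pi f_z$ for every $z$, choose one that maximizes $\mathbf E_{\pi'}|S|^2$. Each $f_z$ is submodular. If two sets in the support of $\pi'$ intersected without being nested, moving mass to their union and intersection would contradict this choice.

So $\pi'$ has laminar support, and some $z$ has $\mathbf E_\pi f_z\ge0.3$. Since $f_z$ is affine in $z$, the minimax theorem gives a single $z$ with $f_z(S)\ge0.3$ for every nonempty $S$.

Finally, sample the random stars with $\gamma=0.05$ and multiply all weights by 4. This yields a fractional cover of cost at most $12c(x)$. ◀

**Proof of (b).** We use the rounding of [11], with a second-moment analysis as in [18]. Take $N=X$. An edge $e$ leaving a Steiner node has a unique preceding edge $p(e)$. By flow conservation we may assume $x_e\le x_{p(e)}$. Delete edges of value zero.

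For each edge $f$ with a non-Steiner tail, form a random hyperedge of weight $x_f$ as follows. Include $f$. Whenever $p(e)$ is included, include $e$ with probability $x_e/x_{p(e)}$. The tail is that of $f$, the heads are the terminals reached, and the cost is that of the included edges. The total expected cost is at most $c(x)$.

Fix a nonempty $S\subseteq X$ and a unit flow to one of its terminals. From each flow path, keep one segment that starts at a non-Steiner node outside $S$, has only Steiner nodes internally, and ends in $S$. This gives weights $z_P$ on segments with at most $d+1$ edges. The weights sum to 1 and respect the capacities $x$.

Let $\phi_f$ be the weight of the segments starting with $f$. Let $Y$ be the sum of $z_P/x_{\mathrm{last}(P)}$ over those that are included. Writing $g(P,P')$ for the last common edge of two such segments, we have
$$\mathbf E[Y]=\frac{\phi_f}{x_f},\qquad \mathbf E[Y^2]=\sum_{P,P'}\frac{z_Pz_{P'}}{x_f\,x_{g(P,P')}}\le\frac{(d+1)\phi_f}{x_f}.$$
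Thus $\Pr[Y>0]\ge\phi_f/((d+1)x_f)$, and the expected weight entering $S$ is at least $1/(d+1)$. Sample with $\gamma=1/(2d+2)$ and multiply all weights by $2d+2$. ◀

## B Proof of Corollary 3

**Proof.** The claim is immediate if $OPT_{LP}=0$, so scale to make $OPT_{LP}=1$. At least half of each terminal's unit flow uses paths of length at most 2. We may therefore delete all nodes at distance more than 2 from $r$ and double $x$, preserving the cut constraints. Theorem 2 then gives an out-tree of cost $\alpha=O(\log\log k)$ that reaches half of the terminals.

A depth-first walk around this tree has length $2\alpha$. Split its node visits into at most $1+2\alpha/(B-2)$ consecutive stretches, each of length at most $B-2$. Each stretch spans a subtree, and one of them contains an $\Omega(\min\{1,B/\log\log k\})$-fraction of the terminals. Connect $r$ to the top node of that subtree at additional cost at most 2. ◀
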